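# Sketching Linear Classifiers at Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how far the examples of a regularized linear classification problem can be compressed by a linear sketch if every weight of the optimal classifier $w_*\in\mathbb R^d$ must be recovered to within $\epsilon\|w_*\|_1$. Let $\kappa$ be the condition number of the problem. The Weight-Median Sketch of Tai, Sharan, Bailis and Valiant has size $O(\kappa^2\epsilon^{-4}\log^3(d/\delta))$, and later work reduced the dependence on $1/\epsilon$ to quadratic. We show that size
$$O\!\left(\sqrt\kappa\,\epsilon^{-1}\log(d/\delta)\right)$$
suffices for every smooth convex loss. The same bound holds for the learner's entire working memory, both in the batch setting and in one pass over a sufficiently long randomly ordered stream. We also show that every data-independent linear sketch needs $\Omega(\sqrt\kappa/(\epsilon\log\kappa))$ rows, however it is decoded.

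## 1 Introduction

Sketches make it possible to find the large entries of a vector that is too long to store. When the vector holds item counts, $O(\epsilon^{-1}\log(d/\delta))$ counters estimate every entry to within $\epsilon$ times the $\ell_1$ norm (Cormode and Muthukrishnan, 2005). Tai et al. (2018) asked for the same guarantee when the vector holds the weights of a linear classifier. Large weights identify the features that separate two classes, so this problem arises in feature selection, outlier explanation and network monitoring.

Weights are harder to sketch than counts because errors feed back. An inaccurate weight produces an inaccurate gradient, which then corrupts other weights. The strength of this feedback is measured by
$$\kappa=\max\{1,\beta\gamma^2/\lambda\},$$
where $\beta$ is the smoothness of the loss, $\gamma$ bounds the $\ell_1$ norm of an example, and $\lambda$ is the regularization strength. The table compares sizes that give error $\epsilon\|w_*\|_1$.

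| Result | Size |
|---|---|
| Tai et al. (2018), Theorems 1 and 2 | $O(\kappa^2\epsilon^{-4}\log^3(d/\delta))$ |
| Incoherent sketches (Mahankali and Woodruff, 2021; see Section 2) | $O(\kappa\,\epsilon^{-2}\log d)$ |
| **Theorems 1 and 2 below** | $O(\sqrt\kappa\,\epsilon^{-1}\log(d/\delta))$ |
| **Theorem 3 below** | $\Omega(\sqrt\kappa\,\epsilon^{-1}/\log\kappa)$ |

The rate has a simple explanation. Perturbing every margin by $\gamma\tau$ moves the optimal weights by $O(\sqrt\kappa\,\tau)$. So a learner should be able to work on a grid of spacing $\tau\approx\epsilon\|w_*\|_1/\sqrt\kappa$, where a vector of norm $\|w_*\|_1$ has only about $\sqrt\kappa/\epsilon$ nonzero entries. The difficulty is to train on this grid from sketches alone, while controlling the error in every coordinate.

Our contributions are as follows.

- We give a batch learner whose sketch size and memory are $O(\sqrt\kappa\,\epsilon^{-1}\log(d/\delta))$, under the assumptions of the main theorem of Tai et al.
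- We show that the same learner works in a single random-order pass.
- We prove that the exponents of both $\kappa$ and $\epsilon$ are optimal for linear sketches.

## 2 Related Work

**Sketched Classifiers.** The Weight-Median Sketch trains on projected examples and decodes the result by medians. The closest later work is that of Mahankali and Woodruff (2021). They give a deterministic algorithm with error $\epsilon\|w_*\|_1$ and a randomized one with error $\epsilon\|w_*\|_2$, both in space quadratic in $1/\epsilon$. The table makes the dependence on $\kappa$ explicit for the incoherent-matrix approach: $O(\theta^{-2}\log d)$ rows give coherence $\theta$, and the perturbation bound of Tai et al. then gives error $O(\sqrt\kappa\,\theta\|w_*\|_1)$. Our result concerns the original problem, with randomization and $\ell_1$-relative error.

**Sparse and Low-Precision Training.** Count-Sketches of gradients appear in the sparse regression methods of Steinhardt and Duchi (2015) and Aghazadeh et al. (2018). Those analyses use a sparse target and conditions on the design, which we do not assume. Greedy optimization over an $\ell_1$ ball (Shalev-Shwartz et al., 2010) reaches our accuracy with $O(\kappa/\epsilon^2)$ nonzero weights. Li and De Sa (2019) control stochastic rounding through the $\ell_1$ norm of the gradient, an idea that also underlies our analysis.

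**Iterative Refinement.** We correct an approximate gradient using a better one at an anchor point. This idea comes from variance reduction (Johnson and Zhang, 2013) and iterative sketching (Pilanci and Wainwright, 2016; Wang et al., 2017). We round by systematic sampling (Madow, 1949), and we adapt to the unknown norm of $w_*$ by a form of Lepski's method (Lepski, 1990).

**Lower Bounds.** Our hard instance uses the fact that nonsmooth functionals are difficult to estimate through Gaussian noise (Lepski et al., 1999). Its oscillating density is a standard device in deconvolution (Fan, 1991).

## 3 Background

**Conventions and Notation.** We write $\operatorname{avg}_t$ for $\frac1T\sum_{t=1}^T$, and $(z)_+=\max\{z,0\}$. Soft-thresholding at $\theta$ replaces each entry $z$ by $\operatorname{sign}(z)(|z|-\theta)_+$. A word holds a real number or an index. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

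**Count-Sketch.** Fix a failure probability $\delta'$. A *sketch of accuracy $M$* is a Count-Sketch matrix $A$ (Charikar et al., 2002) of width $72M$ and odd depth $\Theta(\log(d/\delta'))$, with pairwise independent buckets and signs. The decoder $\operatorname{Dec}(Av)$ computes the median estimate of each coordinate, keeps the $18M$ largest in magnitude, and sets the others to zero. We use the following standard guarantee, proved in Appendix A.1.

**Lemma 1.** *For any fixed $v=v'+v''$, with probability at least $1-\delta'$,*
$$\|\operatorname{Dec}(Av)-v\|_\infty\le \|v'\|_1/M+\|v''\|_2/\sqrt M .$$

**Norm Estimation.** There is a linear sketch with $O(\log(1/\delta'))$ rows, described by $O(\log(1/\delta'))$ words, that for any fixed $v$ returns a number in $[\|v\|_2,2\|v\|_2]$ with probability $1-\delta'$ (Alon et al., 1999).

## 4 Problem Statement

The data are examples $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$, $t=1,\dots,T$, with $\|x_t\|_1\le\gamma$. The loss $\ell$ is convex and has a $\beta$-Lipschitz derivative. Let $w_*$ minimize
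$$L(w)=\operatorname{avg}_t\ell(y_t\langle x_t,w\rangle)+\tfrac\lambda2\|w\|_2^2,$$
and put $W=\|w_*\|_1$.

**Definition 1.** A *sketched learner of size $k$* draws a matrix $R\in\mathbb R^{k\times d}$ independently of the data and observes only the pairs $(Rx_t,y_t)$. It knows $R,\ell,\beta,\lambda,\gamma$ and $T$. Its output $\hat w$ is *$\epsilon$-accurate* if $\|\hat w-w_*\|_\infty\le\epsilon W$.

The Weight-Median Sketch is a learner of this kind. Throughout, $\epsilon,\delta\in(0,1/2)$ and $\Lambda=\ln(d/\delta)$. We assume $\sqrt\kappa/\epsilon\le d$, since otherwise the uncompressed model fits in the stated space.

**Normalization.** In Section 5 and Appendices A.1–A.2, we replace $x_t$ by $y_tx_t/\gamma$ and $\ell(z)$ by $\ell(\gamma z)/\lambda$. This preserves $w_*$ and can be done on the sketches. Afterwards $y_t=\gamma=\lambda=1$, and $\ell'$ is nondecreasing and $\kappa$-Lipschitz. In particular,
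$$(\ell'(p)-\ell'(q))(p-q)\ge(\ell'(p)-\ell'(q))^2/\kappa. \tag{1}$$

## 5 Finding Heavy Weights on a Grid

### 5.1 The Sketch

Let $m=2^J$ be the least power of two that is at least $C_0\sqrt\kappa/\epsilon$. Let $\delta'=(\delta/d)^{C}$ for a sufficiently large $C$. The matrix $R$ stacks the following independent blocks:

- a sketch $A_0$ of accuracy $48m$;
- sketches $A_j$ of accuracy $16\cdot2^j$, for $j=1,\dots,J$;
- a norm sketch.

**Proxy Examples.** To form $\tilde x_t$, soft-threshold $\operatorname{Dec}(A_0x_t)$ at $1/(48m)$. If the result has $\ell_1$ norm greater than 1, replace it by zero. Define
$$\alpha_t(u)=\ell'(\langle\tilde x_t,u\rangle),\qquad G(u)=u+\operatorname{avg}_t\alpha_t(u)x_t,\qquad \tilde G(u)=u+\operatorname{avg}_t\alpha_t(u)\tilde x_t .$$
By linearity, one pass over the sketched data computes $A_jG(u)$. One pass also computes $B(\tilde G(u)-\tilde G(\bar u))$ for any Count-Sketch $B$ that the learner draws itself.

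### 5.2 Training at a Fixed Radius

**Rounding.** Given $z$ and $\tau>0$, let $c_i=\sum_{i'\le i}|z_{i'}|/\tau$ and draw one uniform $U\in[0,1)$. Set
$$\operatorname{Round}_\tau(z)_i=\tau\operatorname{sign}(z_i)\big(\lfloor c_i+U\rfloor-\lfloor c_{i-1}+U\rfloor\big).$$
Each coordinate moves to an adjacent point of $\tau\mathbb Z$ and keeps its mean. If $\|z\|_1\le D$ and $D/\tau$ is an integer, the result has $\ell_1$ norm at most $D$. It therefore has at most $D/\tau$ nonzero entries.

**Updates.** Put $N=\lceil6\kappa\ln(2m)\rceil$ and $K=\lceil\kappa\rceil$.

> **Algorithm 1: $\operatorname{Run}(D)$.** Start with $\bar u=0$. For each phase $j=1,\dots,J$:
>
> 1. Set $\tau=D/2^j$ and $u_0=\bar u$. In one pass, compute $\bar g=\operatorname{Dec}(A_jG(\bar u))$.
> 2. For $i=0,\dots,N+K-1$, draw a fresh sketch $B$ of accuracy $16\cdot 2^j$. Using one pass, compute
> $$g=\bar g+\operatorname{Dec}\big(B(\tilde G(u_i)-\tilde G(\bar u))\big),$$
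> $$z=\arg\min_{\|z\|_1\le D}\Big\{\langle g,z\rangle+\tfrac{\kappa+1}2\|z-u_i\|_2^2+3\tau\|z\|_1\Big\},$$
> $$u_{i+1}=\operatorname{Round}_\tau(z).$$
> 3. Replace $\bar u$ by $u_I$, where $I$ is independent and uniform on $\{N,\dots,N+K-1\}$.
>
> Return $\bar u$.

The index $I$ is drawn in advance, so only one past iterate is saved. The vector $z$ is a soft-thresholding of the sparse vector $u_i-g/(\kappa+1)$, and the threshold can be found by sorting.

### 5.3 Choosing the Radius

The analysis of $\operatorname{Run}(D)$ needs $D\ge W$, but $W$ is unknown. We try decreasing radii and limit how far each one can move the answer. The parameter $\xi$ below bounds the sampling error, and is zero in the batch setting.

> **Algorithm 2.**
>
> 1. In one pass, apply the norm sketch to $G(0)=\nabla L(0)$, obtaining an estimate $V$. If $V+\xi=0$, return zero.
> 2. Let $D_0$ be the least number $2^i$, $i\in\mathbb Z$, that is at least $\sqrt d\,(V+\xi)$. Put $D_r=2^{-r}D_0$ and $S=\lceil\log_2(14\kappa\sqrt d)\rceil$.
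> 3. For $r=0,\dots,S$, let $v_r$ be the coordinatewise median of an odd number $\Theta(\Lambda)$ of calls to $\operatorname{Run}(D_r)$, each with fresh coins. Set $\hat w_0=v_0$. For $r\ge1$, obtain $\hat w_r$ by clipping each coordinate of $v_r$ to within $3\epsilon D_r/8$ of $\hat w_{r-1}$.
> 4. Return $\hat w_S$.

## 6 Theoretical Analysis

### 6.1 Batch Setting

We first outline the argument. Rounding can create Euclidean error of order $\tau\sqrt m$, which may far exceed the target $\sqrt\kappa\,\tau$. We therefore track a potential that vanishes on a small box near $w_*$ and is linear between grid points in each coordinate. Rounding leaves its expectation exactly unchanged. The $\ell_1$ penalty pushes coordinates towards the box strongly enough to absorb part of the Count-Sketch error, and inequality (1) controls the rest.

**Theorem 1.** *Algorithm 2 is a sketched learner of size*
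$$k=O\!\left(\frac{\sqrt\kappa}{\epsilon}\log\frac d\delta\right),$$
*whose matrix has $s=O(\log(\kappa/\epsilon)\log(d/\delta))$ nonzero entries per column. It uses $O(k)$ words of memory and $O(\kappa\Lambda^4)$ passes. For every dataset, with probability at least $1-\delta$,*
$$\|\hat w-w_*\|_\infty\le\epsilon\|w_*\|_1 .$$

The proof is in Appendix A.1. We note three features of the result.

**Comparison with Counting.** For bounded $\kappa$, the size equals that of a Count-Min Sketch up to a constant factor.

**Retrieval.** The output is an explicit list of $O(k)$ features and weights, so the heaviest features can be read off directly.

**Update Time.** Forming $\tilde x_t$ from $Rx_t$ requires a scan of the $d$ coordinates. In the usual streaming model the raw example is visible on arrival, and the proof allows $\tilde x_t=x_t$. Each example then costs $O(\Lambda\cdot\operatorname{nnz}(x_t))$ time per pass, compared with $O(\kappa\epsilon^{-2}\Lambda^2\cdot\operatorname{nnz}(x_t))$ in Tai et al. One decoding scan is still needed at the end of each pass.

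### 6.2 Online Setting

The number $P=O(\kappa\Lambda^4)$ of passes is fixed in advance. To obtain a one-pass learner, we replace each pass by an average over the next $\lfloor T/(2P)\rfloor$ examples.

**Theorem 2.** *Suppose also that $|\ell'|\le H$ for a known $H$, that the examples arrive in uniformly random order, and that*
$$T\ge C\left(\kappa\Lambda^5+\frac{\sqrt\kappa\,\Lambda}{\epsilon}\right)\left(\frac{H\gamma}{\lambda\epsilon\|w_*\|_1}\right)^2 .$$
*Then the one-pass learner has the size and memory stated in Theorem 1. It is $\epsilon$-accurate with probability at least $1-\delta$ over the order and its own randomness.*

The online theorem of Tai et al. likewise assumes a random order, a bounded derivative and a sufficiently long stream. Our learner needs to know $T$, but needs no bound on any norm of $w_*$. The proof is in Appendix A.2.

### 6.3 Lower Bound

**Theorem 3.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $\kappa\ge128$, $\epsilon\le\epsilon_0$ and $d\ge\sqrt\kappa/\epsilon$. Take the squared hinge loss $\ell(z)=\frac12(1-z)_+^2$, with $\gamma=1$ and $\lambda=1/\kappa$. A sketched learner that is $\epsilon$-accurate with probability at least $2/3$ on every dataset has size*
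$$k\ge c_0\frac{\sqrt\kappa}{\epsilon\ln\kappa}.$$
*This holds even with unlimited time, memory and passes.*

The proof, in Appendix A.3, perturbs the distribution of one feature in a way that a small sketch cannot detect. The loss converts this perturbation into a noticeable weight on another feature.

## 7 Discussion

**The Remaining Gap.** At constant failure probability, Theorems 1 and 3 differ by a factor $O(\log\kappa\log d)$. The lower bound uses the jump in the second derivative of the squared hinge loss, so it leaves open whether particular losses, such as the logistic loss, admit smaller sketches.

**Other Models.** Theorem 3 concerns linear sketches of the examples. It is not a memory lower bound for algorithms that inspect raw examples.

## 8 Conclusions

Recovering the weights of a regularized classifier to within $\epsilon\|w_*\|_1$ takes a linear sketch of size $\sqrt\kappa/\epsilon$, up to logarithmic factors, in the worst case over smooth convex losses. Training can be carried out within the same amount of memory.

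## A Proofs

### A.1 Proof of Theorem 1

We first record what the sketches provide. We then construct the potential, analyze one update and one run, and finally remove the assumption $D\ge W$.

*Proof of Lemma 1.* Let $E=\|v'\|_1/(9M)+\|v''\|_2/(3\sqrt M)$. Fix a coordinate and a hash table. The collision error from $v'$ has expected magnitude at most $\|v'\|_1/(72M)$. The error from $v''$ has second moment at most $\|v''\|_2^2/(72M)$. By Markov's inequality, the total exceeds $E$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, all $d$ medians have error at most $E$ with probability $1-\delta'$.

At most $18M$ coordinates have $|v_i|>E$. Hence every discarded estimate has magnitude at most $2E$, and its true value has magnitude at most $3E$. The claimed bound is at least $3E$. ∎

**Quality of the Proxies.** Let $\mathcal E$ be the event
$$\big(\operatorname{avg}_t\|x_t-\tilde x_t\|_\infty^2\big)^{1/2}\le 1/(16m). \tag{2}$$
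Suppose $\operatorname{Dec}(A_0x_t)$ has error at most $1/(48m)$. Then thresholding gives a vector whose entries are dominated in magnitude by those of $x_t$. It is not reset to zero, and its error is at most $2/(48m)$. In every other case the error is at most 2.

By Lemma 1 and Markov's inequality, the fraction of these other cases exceeds $(48m)^{-2}$ with probability at most $(48m)^2\delta'$. Outside that event the mean square in (2) is at most $8/(48m)^2$. Thus $\Pr(\mathcal E^c)\le(48m)^2\delta'$.

**Good Passes.** To cover the online setting as well, we allow a pass intended to sketch a vector $v$ to sketch $v+\zeta$ instead. Call the pass *good* if $\|\zeta\|_2\le\xi$ and its sketch meets its guarantee. For Lemma 1, we use the guarantee with $v'=v$ and $v''=\zeta$. We assume throughout that
$$\xi\le\sqrt\kappa\,W/m. \tag{3}$$
In the batch setting $\zeta=0$ and $\xi=0$.

**The Potential.** Fix $\tau>0$. For $w\ge0$, put $h=\tau\lfloor w/\tau\rfloor$ and $l=(h-5\tau)_+$, and define
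$$\psi_w(z)=\begin{cases}\tau\lceil(z-h)/\tau\rceil,&z>h,\\0,&l\le z\le h,\\-\tau\lceil(l-z)/\tau\rceil,&z<l,\end{cases}\qquad\phi_w(z)=\int_h^z\psi_w(p)\,dp .$$
For $w<0$, set $\psi_w(z)=-\psi_{-w}(-z)$ and $\phi_w(z)=\phi_{-w}(-z)$. Let $\Phi(z)=\sum_i\phi_{w_{*,i}}(z_i)$. Each $\phi_w$ is affine between consecutive points of $\tau\mathbb Z$, so
$$\mathbb E\,\Phi(\operatorname{Round}_\tau(z))=\Phi(z). \tag{4}$$

**Lemma 2.** *Write $\psi=\psi_w$ and $\phi=\phi_w$. For all real $u,z$ and every subgradient $\sigma$ of $|\cdot|$ at $z$:*

- (a) $|\psi(z)-(z-w)|\le6\tau$, *and* $|\psi(z)|\le|z|+|w|+\tau\mathbf 1[z\notin\tau\mathbb Z]$.
- (b) $\frac12(|z-w|-6\tau)_+^2\le\phi(z)\le\psi(z)^2$.
- (c) $\psi(z)(z-w+3\tau\sigma)\ge\psi(z)^2+\tau|\psi(z)|$.
- (d) $\sigma\psi(z)\ge|z|-|w|$.
- (e) $\phi(u)-\phi(z)\ge\psi(z)(u-z)+\frac12(|u-z|-12\tau)_+^2$.

*Proof.* By symmetry take $w\ge0$. Let $r$ be the distance from $z$ to $[l,h]$. Then $r\le|\psi(z)|\le r+\tau$, and $|\psi(z)|=r$ on the grid. Also $0\le w-h<\tau$ and $0\le w-l<6\tau$. If $l>0$, then $w-l\ge5\tau$.

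(a) The quantity $\psi(z)-(z-w)$ lies in $[0,2\tau]$ when $z>h$, in $[0,6\tau]$ when $l\le z\le h$, and in $[-\tau,6\tau]$ when $z<l$. The second claim follows from $r\le|z|+w$.

(b) We have $r^2/2\le\phi(z)\le r|\psi(z)|$ and $|z-w|\le r+6\tau$.

(c) Put $p=z-w+3\tau\sigma$. If $z>h$, then $\sigma=1$ and $p\ge r+2\tau$. If $z<l$ and $l>0$, then $p\le-r-5\tau+3\tau$. If $z<l=0$, then $\sigma=-1$ and $p\le-r-3\tau$. So whenever $\psi(z)\ne0$, the number $p$ has the same sign and $|p|\ge|\psi(z)|+\tau$.

(d) If $z>h$, then $\sigma\psi(z)\ge z-h\ge z-w$. If $l\le z\le h$, then $0\ge z-w$. If $0\le z<l$, then $\sigma\psi(z)\ge z-l-\tau\ge z-w$. If $z<0$, then $\sigma\psi(z)\ge|z|$.

(e) By monotonicity and (a), $\psi(p)-\psi(p')\ge(p-p'-12\tau)_+$ for $p\ge p'$. Integrate between $z$ and $u$. ∎

**One Update.** Let $\alpha_t^*=\ell'(\langle x_t,w_*\rangle)$, and define
$$a(u)=\big(\operatorname{avg}_t(\alpha_t(u)-\alpha_t^*)^2\big)^{1/2},\qquad q(u)=\operatorname{avg}_t(\alpha_t(u)-\alpha_t^*)x_t .$$
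Since $w_*+\operatorname{avg}_t\alpha_t^*x_t=0$, we have
$$G(u)=u-w_*+q(u),\qquad\|q(u)\|_1\le a(u). \tag{5}$$

**Lemma 3.** *Assume $\mathcal E$ and $D\ge W$. Consider an update of Algorithm 1 from $u=u_i$ to $z$. If its pass and the pass computing $\bar g$ are good, then for an absolute constant $C_1\ge1$,*
$$(\kappa+\tfrac12)\Phi(z)+\frac{a(u)^2}{4\kappa}\le\kappa\Phi(u)+\frac{a(\bar u)^2}{128\kappa}+C_1\kappa\tau^2 .$$

*Proof.* Write $a=a(u)$, $\bar a=a(\bar u)$, $q=q(u)$ and $\mu=2^j$. Then $D=\mu\tau$, and (3) gives $\xi\le\sqrt\kappa\,\tau$.

*Step 1: the gradient error.* By (5), $\|G(\bar u)\|_1\le2D+\bar a$. Since $\|\tilde x_t\|_1\le1$, also $\|\tilde G(u)-\tilde G(\bar u)\|_1\le2D+a+\bar a$. Moreover,
$$G(\bar u)+\tilde G(u)-\tilde G(\bar u)-G(u)=\operatorname{avg}_t(\alpha_t(u)-\alpha_t(\bar u))(\tilde x_t-x_t).$$
By Cauchy–Schwarz and (2), this vector has $\ell_\infty$ norm at most $(a+\bar a)/(16\mu)$. As both passes are good, we can write $g=G(u)+\zeta+e$, where $\|\zeta\|_2\le2\sqrt\kappa\,\tau$ and
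$$\|e\|_\infty\le\frac{4D+2a+3\bar a}{16\mu}+\frac{\sqrt\kappa\,\tau}{2\sqrt\mu}\le\tau+\frac{a+\bar a+\kappa\tau}{\mu}. \tag{6}$$
The last step uses $2\sqrt{\kappa/\mu}\le1+\kappa/\mu$.

*Step 2: optimality of $z$.* There are $\sigma\in\partial\|z\|_1$ and $\nu\ge0$ with $\nu(\|z\|_1-D)=0$ and $g+(\kappa+1)(z-u)+(3\tau+\nu)\sigma=0$. By (5), this reads
$$\kappa(u-z)=(z-w_*+3\tau\sigma)+\nu\sigma+q+\zeta+e. \tag{7}$$

*Step 3: pairing with the potential.* Let $\Psi$ be the vector with entries $\psi_{w_{*,i}}(z_i)$, and put $\rho=(\|u-z\|_\infty-12\tau)_+$. We bound the inner product of $\Psi$ with each term of (7). Lemma 2(c) and (d) give
$$\langle\Psi,z-w_*+3\tau\sigma\rangle\ge\|\Psi\|_2^2+\tau\|\Psi\|_1,\qquad\nu\langle\Psi,\sigma\rangle\ge\nu(D-W)\ge0 .$$

For $q$, decompose
$$\langle x_t,\Psi\rangle=\big(\langle\tilde x_t,u\rangle-\langle x_t,w_*\rangle\big)+\langle x_t-\tilde x_t,u\rangle+\langle x_t,\Psi-(u-w_*)\rangle .$$
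The second term has root mean square at most $\tau$, by (2). The third has magnitude at most $6\tau+\|z-u\|_\infty\le18\tau+\rho$, by Lemma 2(a). Multiply by $\alpha_t(u)-\alpha_t^*$, average, and apply (1) to the first term. This gives
$$\langle\Psi,q\rangle\ge a^2/\kappa-a(19\tau+\rho).$$

For $\zeta$, we have $|\langle\Psi,\zeta\rangle|\le\frac12\|\Psi\|_2^2+2\kappa\tau^2$.

For $e$, note that $z$ is supported on the supports of $u$ and $g$. So it has at most $\mu+2\cdot18\cdot16\mu=577\mu$ nonzero entries, and Lemma 2(a) gives $\|\Psi\|_1\le579\mu\tau$. By (6),
$$|\langle\Psi,e\rangle|\le\tau\|\Psi\|_1+579\tau(a+\bar a+\kappa\tau).$$

*Step 4: summing.* Lemma 2(e) gives $\Phi(u)-\Phi(z)\ge\langle\Psi,u-z\rangle+\rho^2/2$. Multiply by $\kappa$ and insert the bounds of Step 3. The terms $\tau\|\Psi\|_1$ cancel, leaving
$$\kappa(\Phi(u)-\Phi(z))\ge\tfrac12\|\Psi\|_2^2+\frac{a^2}\kappa-a\rho+\frac{\kappa\rho^2}2-600\tau(a+\bar a+\kappa\tau).$$
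Now use $\|\Psi\|_2^2\ge\Phi(z)$, from Lemma 2(b), together with
$$a\rho\le\frac{a^2}{2\kappa}+\frac{\kappa\rho^2}2,\qquad600\tau a\le\frac{a^2}{4\kappa}+C\kappa\tau^2,\qquad600\tau\bar a\le\frac{\bar a^2}{128\kappa}+C\kappa\tau^2 .\qquad∎$$

**One Run.** Call a run *unlucky* if all its passes are good but its output $\bar u$ has $\|\bar u-w_*\|_\infty>C_2\sqrt\kappa\,D/m$, where $C_2=6+\sqrt{96C_1}$.

**Lemma 4.** *Fix the order of the data and a matrix $R$ satisfying $\mathcal E$. If $D\ge W$, then $\operatorname{Run}(D)$ is unlucky with probability at most $1/8$ over its own coins.*

*Proof.* Consider phase $j$, with spacing $\tau_j=D/2^j$ and the corresponding potential $\Phi$. Let $\mathcal G_i$ be the event that all passes of this run made before $u_i$ was created are good. For $i=0$, take this to mean all passes of earlier phases. Put
$$F_i=\mathbb E[\Phi(u_i)\mathbf 1_{\mathcal G_i}],\qquad Q_j=C_1\kappa\tau_j^2+\frac{\mathbb E[a(u_0)^2\mathbf 1_{\mathcal G_0}]}{128\kappa}.$$
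The coin that rounds $z$ to $u_{i+1}$ is independent of $z$ and $\mathcal G_{i+1}$. So Lemma 3 and (4) give
$$(\kappa+\tfrac12)F_{i+1}+\frac{\mathbb E[a(u_i)^2\mathbf 1_{\mathcal G_{i+1}}]}{4\kappa}\le\kappa F_i+Q_j. \tag{8}$$
The grids are nested, so $u_0\in\tau_j\mathbb Z^d$. Lemma 2(a) and (b) then give $F_0\le4D^2$. Since $\kappa/(\kappa+\frac12)\le e^{-1/(3\kappa)}$, iterating (8) yields
$$F_i\le2Q_j+4D^2e^{-i/(3\kappa)}\le2Q_j+D^2/m^2\le3Q_j\qquad(i\ge N).$$
Sum (8) over $i=N,\dots,N+K-1$ and divide by $K\ge\kappa$. The $F_i$ telescope, and we obtain
$$\mathbb E[a(u_I)^2\mathbf 1_{\mathcal G_{N+K}}]\le16\kappa Q_j .$$
Therefore $Q_{j+1}\le C_1\kappa\tau_{j+1}^2+Q_j/8$.

Initially $a(0)\le\kappa W\le2\kappa\tau_1$, so $Q_1\le2C_1\kappa\tau_1^2$. Since $\tau_j^2=4\tau_{j+1}^2$, induction gives $Q_j\le2C_1\kappa\tau_j^2$ for all $j$. In the last phase $\tau_J=D/m$, and the output satisfies
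$$\mathbb E[\Phi(\bar u)\mathbf 1_{\text{all passes good}}]\le6C_1\kappa\tau_J^2 .$$
By Lemma 2(b), an unlucky run has $\Phi(\bar u)>48C_1\kappa\tau_J^2$. Markov's inequality completes the proof. ∎

**Failure Probability.** Take $C_0=8C_2$. Since $\sqrt\kappa/\epsilon\le d$, both $S$ and $J$ are $O(\Lambda)$, and $N+K=O(\kappa\Lambda)$. So the number of passes is $P=O(\kappa\Lambda^4)$.

In any run, the vector given to $A_j$ depends only on the ordered data, the norm sketch, $A_0,\dots,A_{j-1}$ and that run's coins. It does not depend on the outputs of other runs. Hence it is independent of $A_j$, and Lemma 1 applies even though the runs share $A_j$. The sketches $B$ are fresh. We exclude two events.

1. Either $\mathcal E$ fails or some sketch misses its guarantee. This has probability at most $((48m)^2+P)\delta'\le\delta/3$.
2. The event $\mathcal E$ holds, and for some $r$ with $D_r\ge W$, at least half the runs are unlucky. Given $R$ and the order, the radii are fixed and the runs are independent. By Lemma 4 and Hoeffding's inequality, this has probability at most $\delta/3$.

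Outside these events, provided every sampling error has norm at most $\xi$, all passes are good and
$$\|v_r-w_*\|_\infty\le\epsilon D_r/8\qquad\text{whenever }D_r\ge W. \tag{9}$$

**The Unknown Radius.** The objective is 1-strongly convex and $(1+\kappa)$-smooth, so
$$\|w_*\|_2\le\|\nabla L(0)\|_2\le2\kappa\|w_*\|_2 .$$
If $W=0$, the algorithm correctly returns zero. Otherwise, goodness of the first pass and $\xi\le W$ give
$$W\le D_0\le2\sqrt d\,(4\kappa W+3\xi)\le14\kappa\sqrt d\,W. \tag{10}$$
Let $r_*$ be the last index with $D_{r_*}\ge W$. Since $D_S\le W$, we have $D_{r_*}<2W$.

For $1\le r\le r_*$, (9) gives $\|v_r-v_{r-1}\|_\infty\le3\epsilon D_r/8$. So no clipping occurs at these stages, and $\hat w_{r_*}=v_{r_*}$. The later stages move each coordinate by at most $\sum_{r>r_*}3\epsilon D_r/8\le3\epsilon D_{r_*}/8$ in total. Hence
$$\|\hat w_S-w_*\|_\infty\le\epsilon D_{r_*}/2\le\epsilon W .$$

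**Size and Memory.** The widths of $A_1,\dots,A_J$ form a geometric series. So $R$ has $O(m\Lambda)$ rows and $O(J\Lambda)$ nonzero entries per column. Its hash functions occupy $O(J\Lambda)$ words.

A run holds a constant number of sketches and $O(m)$-sparse vectors, and decoding needs only a heap of size $O(m)$. The outputs of one stage occupy $O(m\Lambda)$ words. Their median is $2m$-sparse, because a nonzero median requires a majority of nonzero entries. Thus each $\hat w_r$ has at most $2m(S+1)$ nonzero entries. The total memory is $O(m\Lambda)=O(k)$. ∎

### A.2 Proof of Theorem 2

After normalization, the derivative is bounded by $H'=H\gamma/\lambda$. The identity $w_*=-\operatorname{avg}_t\alpha_t^*x_t$ gives $W\le H'$. Run Algorithm 2 with
$$\xi=C_3H'\sqrt{(P+m)\Lambda/T}.$$
The hypothesis on $T$ implies (3) and $T\ge2P$. By Appendix A.1, it remains to show that all sampling errors have norm at most $\xi$, at an additional cost of $\delta/3$ in probability.

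We use the following bound of Pinelis (1994, Theorem 3.5). If a martingale in a Hilbert space starts at zero and has $n$ increments of norm at most $b$, then its final norm is at least $r$ with probability at most $2e^{-r^2/(2nb^2)}$.

Consider $n$ draws without replacement from $n'>n$ vectors of norm at most $H'$. The $i$th increment of the Doob martingale of their sum is $(n'-n)/(n'-i)$ times the difference between the $i$th draw and its conditional mean. Its norm is at most $2H'$, so
$$\Pr\big(\|\text{sample mean}-\text{population mean}\|_2>\theta\big)\le2e^{-n\theta^2/(8H'^2)}. \tag{11}$$
This is trivially true when $n=n'$.

Fix $R$ and all the learner's coins. Each pass estimates at most two averages of the form $\operatorname{avg}_t\alpha_t(u)x_t$ or $\operatorname{avg}_t\alpha_t(u)\tilde x_t$, whose terms have norm at most $H'$. Following the approach of Shamir (2016), we compare through the set of unread examples.

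*The block and the unread examples.* Given the prefix already read, $u$ is fixed and the next block is a uniform sample of the unread examples. By (11) and a union bound over passes, with probability $1-\delta/6$ every block average is within $O(H'\sqrt{P\Lambda/T})$ of the corresponding average over unread examples.

*The unread examples and the full dataset.* Let $\mathcal U$ consist of the vectors $\tau p$ such that $p\in\mathbb Z^d$, $\|p\|_1\le m$, and $\tau$ is a power of two in $[2^{-S}W/m,\,14\kappa\sqrt d\,W]$. There are at most $(2d+1)^m$ choices of $p$, so $\ln|\mathcal U|=O(m\Lambda)$. Before each block, the unread examples form a uniform subset of a fixed size at least $T/2$. Apply (11) with a union bound over $\mathcal U$ and the passes. With probability $1-\delta/6$, all their averages, for all $u\in\mathcal U$, are within $O(H'\sqrt{m\Lambda/T})$ of the full averages.

Assume both events, and exclude the two events of Appendix A.1. For $C_3$ large, every pass whose iterates lie in $\mathcal U$ has sampling error at most $\xi$. The first pass uses $u=0\in\mathcal U$, so it is good and (10) holds. By (10), all later iterates lie in $\mathcal U$. So every pass is good, and the argument of Appendix A.1 applies. ∎

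### A.3 Proof of Theorem 3

Notation in this subsection is independent of Appendices A.1–A.2. We construct two distributions over datasets whose optimal weights differ, and show that a small sketch cannot tell them apart.

**Parameters.** Let $c_1\in(0,1]$ be the absolute constant in Lemma 5 below. Put
$$\omega^2=A\ln\kappa,\qquad n=\lceil\kappa^4\omega^6\rceil,\qquad m=\Big\lfloor\frac{c_1\sqrt\kappa}{100\,\epsilon\,\omega^2}\Big\rfloor,\qquad\eta=\frac1{5m},\qquad b=\frac1{\sqrt\kappa}.$$
First choose the absolute constant $A$ so that $\omega$ is sufficiently large and $ne^{-\omega^2/4}\le1/200$ for all $\kappa\ge128$. Then choose $\epsilon_0$ so that $m/\omega^2$ exceeds a sufficiently large constant. This is possible because $\sqrt\kappa/\ln^2\kappa$ is bounded away from zero. In particular, $\eta\omega^2$ is as small as we need. We use only $m+1\le d$ coordinates, indexed $0,\dots,m$.

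**The Two Distributions.** Draw $j$ uniformly from $\{1,\dots,m\}$. Under hypothesis $\mathsf H_0$, let $g$ be standard Gaussian on coordinates $1,\dots,m$. Under $\mathsf H_1$, multiply its density by $1+h(g_j)$, where
$$h(z)=\tfrac12\big(\cos(\omega z)-e^{-\omega^2/2}\big).$$
This is a density, since $|h|\le1$ and $h$ has Gaussian mean zero. Write $Z=g_j$, and let $\mathbb E_0$ denote expectation under $\mathsf H_0$.

Let $r_0=2\eta/\sqrt{2\pi}$, and define $c>0$ by
$$c(1+2c)=\tfrac18-\tfrac8\kappa+\tfrac{r_0}2-\eta^2 .$$
The right side lies in $[1/16,1/6]$, so $c\in[1/20,1/4]$.

The dataset has $4n$ examples, all labeled $+1$. It contains $n$ copies of each of
$$e_j/4,\qquad-c\,e_j,\qquad-br_0\,e_0,$$
and $n$ independent draws of
$$x=e_j/2+b\,e_0+\eta g .$$
We have $\|x\|_1\le1$ whenever $\|g\|_1\le2m$. By Gaussian concentration and the bound $1+h\le2$, all examples have norm at most 1 except with probability $2ne^{-m/2}\le0.01$.

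**The Population Minimizers.** Fix $j$. Four times the expected objective is
$$F(w)=\tfrac2\kappa\|w\|_2^2+\ell(w_j/4)+\ell(-cw_j)+\ell(-br_0w_0)+\mathbb E\,\ell(\langle x,w\rangle).$$
Let $w^0$ and $w^1$ be its minimizers under the two hypotheses. The function $F$ is even in every coordinate other than $0$ and $j$. By uniqueness, each minimizer therefore has the form $pe_j+ve_0$. Put
$$\theta=1-p/2-bv,\qquad r=\mathbb E(\theta-\eta pZ)_+,\qquad r'=\mathbb E\big[Z(\theta-\eta pZ)_+\big].$$
The optimality conditions are
$$\frac{4p}\kappa-\frac14\Big(1-\frac p4\Big)_++c(1+cp)_+=\frac r2+\eta r', \tag{12}$$
$$\frac{4v}\kappa+br_0(1+br_0v)_+=br. \tag{13}$$
Under $\mathsf H_0$, the point $(p,v)=(2,0)$ gives $\theta=0$, $r=r_0$ and $r'=-\eta$. It satisfies (13), and it satisfies (12) by the choice of $c$. Hence $w^0=2e_j$.

**Lemma 5.** *There is an absolute constant $c_1\in(0,1]$ such that, if $\omega$ is sufficiently large and $\eta\omega^2$ is sufficiently small, then $w^1=pe_j+ve_0$ satisfies*
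$$|v|\ge c_1\sqrt\kappa\,\eta/\omega^2,\qquad\|w^1\|_1\le3+C|v| .$$

*Proof.* Let $\varphi$ be the standard Gaussian density. Three integrations by parts give
$$\int_0^\infty z\varphi(z)\cos(\omega z)\,dz=-\varphi(0)\,\omega^{-2}+O(\omega^{-3}).$$
So $\chi=\mathbb E_0[h(Z)(-Z)_+]$ satisfies $|\chi|\ge1/(10\omega^2)$ for large $\omega$.

Evaluate $\theta,r,r'$ at $w^1$ under $\mathsf H_1$. Put $\Delta=|r-r_0|$ and $E=|\theta|+|p-2|$. Pointwise,
$$|(\theta-\eta pZ)_+-(-2\eta Z)_+|\le E(1+|Z|).$$
Taking expectations gives
$$|r-r_0-2\eta\chi|\le CE,\qquad|r'+\eta|\le C(E+\eta). \tag{14}$$

The left side of (13) equals $br_0$ at $v=0$ and has slope between $4/\kappa$ and $5/\kappa$. Therefore
$$\sqrt\kappa\,\Delta/5\le|v|\le\sqrt\kappa\,\Delta/4. \tag{15}$$
The left side of (12) has slope at least $1/400$ everywhere. Comparing with its value at $p=2$ gives
$$|p-2|\le400\big(\Delta/2+\eta|r'+\eta|\big).$$
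Also $|\theta|\le|p-2|/2+\Delta/4$, by (15). With (14), these bounds give $E\le C(\Delta+\eta E+\eta^2)$. As $\eta$ is small, $E\le C(\Delta+\eta^2)$.

The first part of (14) now gives $\eta|\chi|\le C(\Delta+\eta^2)$. As $\eta\omega^2$ is small, $\Delta\ge\eta/(C\omega^2)$, and (15) proves the first claim. For the second, $\|w^1\|_1\le2+E+|v|$ and $E\le1+C|v|$. ∎

By the choice of $m$, Lemma 5 gives $|v|\ge20\epsilon$.

**The Empirical Minimizers.** Both $F$ and its empirical version are $(4/\kappa)$-strongly convex. Under $\mathsf H_1$,
$$\nabla F(w^0)=-\mathbb E_0[h(Z)(-2\eta Z)_+\,x],$$
which has norm at most $C\eta$. So $\|w^1-w^0\|_2\le C\kappa\eta$. Consequently, under either hypothesis $\mathsf H_i$,
$$|\ell'(\langle x,w^i\rangle)|\le C\kappa\eta(1+|Z|).$$
Since $\mathbb E\|x\|_2^4\le C$, the empirical gradient at $w^i$ has mean zero and second moment at most $C\kappa^2\eta^2/n$. By Markov's inequality and strong convexity, with probability at least $0.99$,
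$$\|w_*-w^i\|_2\le C\kappa^2\eta/\sqrt n\le C\eta/\omega^3\le\min\{\epsilon,\eta\}.$$
The last step uses $\eta\le C\epsilon\omega^2$ and that $\omega$ is large. Both vectors are supported on $m+1$ coordinates, so also $\|w_*-w^i\|_1\le\sqrt{m+1}\,\eta\le1$.

On this event, coordinate $0$ of an $\epsilon$-accurate output satisfies $|\hat w_0|\le4\epsilon$ under $\mathsf H_0$. Under $\mathsf H_1$, for $\epsilon_0$ small, it satisfies
$$|\hat w_0|\ge|v|-\epsilon-\epsilon(4+C|v|)\ge|v|/2-5\epsilon\ge5\epsilon .$$
The learner thus identifies either hypothesis with probability at least $2/3-0.02$. So the two laws of its view have total variation distance at least $0.29$.

**Indistinguishability.** Fix $R$. Let $\Pi$ be the orthogonal projection onto the row space of its restriction to columns $1,\dots,m$. Since $\sum_i\Pi_{ii}\le k$ and $j$ is independent of $R$, we have $\Pr(\Pi_{jj}>1/2)\le2k/m$.

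Suppose $\Pi_{jj}\le1/2$. Under $\mathsf H_0$, the conditional law of $Z$ given $Rg$ is Gaussian with variance $1-\Pi_{jj}\ge1/2$. Hence $|\mathbb E_0[\cos(\omega Z)\mid Rg]|\le e^{-\omega^2/4}$. The likelihood ratio of $Rg$ between the two hypotheses is $1+\mathbb E_0[h(Z)\mid Rg]$, which is therefore within $e^{-\omega^2/4}$ of 1.

The deterministic examples are the same under both hypotheses. So even if $j$ is revealed, the views have total variation distance at most
$$2k/m+ne^{-\omega^2/4}\le2k/m+1/200 .$$
Comparing with $0.29$ gives $k\ge m/8\ge c_0\sqrt\kappa/(\epsilon\ln\kappa)$. ∎
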